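\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{The Infinite-Depth Limit of Random-Kernel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how much of its input a random-kernel network retains as the depth
tends to infinity. The answer depends on the gain $G$, the product of the
supremum norm and the Lipschitz constant of the generator. For every sampling
measure at most $G^{2}$ dimensions survive, and $(1-o(1))G^{2}$ can be
attained. The least gain that permits a Lipschitz universal limit kernel in
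dimension $d$ is $(1+o(1))\sqrt{d}$, and the threshold in the plane is
exactly $3/2$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Random-kernel networks were introduced by Tian \cite{Tian} as a deep version
of the random features of Rahimi and Recht \cite{RR}. A feature in such a
network evaluates the previous kernel at the input and at a random point $a$,
and passes the result through a nonlinear generator $K$. One measure $\rho$
serves all layers, so $a$ is a weight vector in the first layer and an input
to the network in every later one. The kernels $K^{(1)},K^{(2)},\dots$ thus
form the orbit of a dynamical system that produces its own weights. The paper
\cite{Tian} compares the first two terms of this orbit. Here we ask what
remains of the input at the far end.

For the Gaussian compositional kernels of \cite{CS,DFS}, nothing remains.
With a normalized nonlinear activation, the correlation of two non-parallel
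inputs tends to a number that does not depend on them \cite{Poole,JH}.
Compositions of Gaussian processes of finite width can have nontrivial random
limits, and Kozdoba and Mannor \cite{KM} located the threshold for the RBF
kernel. For ReLU networks with freely chosen weights, Jacot \cite{J1,J2}
showed that representing a map of Jacobian rank $k$ at large depth costs a
squared Frobenius norm of at least $k-o(1)$ per layer. We know of no earlier
result on the depth limit of random-kernel networks.

We work with the bounded Lipschitz generators of \cite[Section 4]{Tian}, and
call $G=\operatorname{Lip}(K)\|K\|_{\infty}$ the gain. We prove that in the
metric of any limit kernel the input domain has box dimension at most $G^{2}$,
whatever the sampling measure and the input dimension $d$. This bound is
asymptotically attained. If $G_{*}(d)$ denotes the infimum of the gains at
which the kernels can converge to a Lipschitz universal kernel on a
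$d$-dimensional cube, then
\[
G_{*}(1)=1,\qquad G_{*}(2)=\tfrac{3}{2},\qquad G_{*}(d)^{2}=d+o(d),
\]
and along powers of $4$,
\[
d+2-o(1)\leq G_{*}(d)^{2}\leq d+8+o(1).
\]
The lower bound comes from projection constants of normed spaces, and the
upper bound from mutually unbiased bases. Ordinary networks have a threshold
of the same order: with the error function and uniform weights on the sphere,
the limit kernel becomes nonzero at $G^{2}\sim2\pi d$.

These results reverse the depth separation studied in \cite{Tian}. Let
$N_{l}(\epsilon)$ be the sample size that the Monte Carlo bound prescribes for
approximating the coordinate functions at depth $l$. One layer can achieve
$N_{1}(\epsilon)\leq4d/\epsilon^{2}$. If $d>G^{2}>1$, the best network of gain
$G$ satisfies
\[
\epsilon^{-2d/G^{2}}\lesssim\inf_{K,\rho}\,\liminf_{l\to\infty}N_{l}(\epsilon)
\lesssim\epsilon^{-2d/k(G)},\qquad k(G)=G^{2}-o(G^{2}).
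\]
At large depth, even linear functions therefore suffer from the curse of
dimensionality.

\textbf{Organization.} Section~\ref{sec:2} writes the network as a recursion
on feature maps. Section~\ref{sec:3} treats sigmoids on the sphere.
Section~\ref{sec:4} proves the dimension bound for arbitrary networks, and
Section~\ref{sec:5} shows that it is asymptotically sharp.

\section{The Kernel Recursion and Its Gain}\label{sec:2}

This section recalls the model. We use the definitions of \cite{Tian}, but
none of its theorems.

\textbf{Settings.} Let $K\colon\R\times\R\to\R$ be measurable and
$L$-Lipschitz in its first argument, with $0<M=\|K\|_{\infty}<\infty$. Let
$\rho$ be a probability measure on $Z=\R^{d}\times\R\times\R$, with elements
$z=(a,b,t)$, such that $\int\|a\|^{2}d\rho<\infty$. The network $(K,\rho)$ has
\emph{gain at most $G$} if $LM\leq G$. Starting from
$K^{(0)}(x,x')=\langle x,x'\rangle$, define for $l\geq1$ and $x,x'\in\R^{d}$
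\[
\psi^{(l)}_{z}(x)=K\bigl(K^{(l-1)}(a,x)+b,t\bigr),\qquad
K^{(l)}(x,x')=\int_{Z}\psi^{(l)}_{z}(x)\psi^{(l)}_{z}(x')\,d\rho(z).
\]
Write $\Psi_{l}(x)\in L^{2}(\rho)$ for $z\mapsto\psi^{(l)}_{z}(x)$. Except in
Section~\ref{sec:3}, the input domain is $X=[1,2]^{d}$ with Lebesgue measure.
The reproducing kernel Hilbert space (RKHS) $\HH^{(l)}$ consists of the
functions $f=\langle c,\Psi_{l}(\cdot)\rangle$ on $X$, and its norm is the
least possible $\|c\|_{L^{2}(\rho)}$.

The estimator $\hat f_{N}=N^{-1}\sum_{j}c(z_{j})\psi^{(l)}_{z_{j}}$, with
independent $z_{j}\sim\rho$, is unbiased and satisfies
$\E\|\hat f_{N}-f\|^{2}_{L^{2}(X)}\leq M^{2}\|c\|^{2}/N$. We therefore put
\[
\Lambda_{l}(\epsilon)=M\max_{1\leq p\leq d}\,
\inf\bigl\{\|f\|_{\HH^{(l)}}:\|f-x_{p}\|_{L^{2}(X)}\leq\epsilon\bigr\},\qquad
N_{l}(\epsilon)=\frac{\Lambda_{l}(\epsilon)^{2}}{\epsilon^{2}},
\]
with $\inf\emptyset=\infty$. Any $N\geq N_{l}(\epsilon)$ guarantees mean
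squared error at most $2\epsilon^{2}$ for each coordinate function.

\begin{lem}\label{lem:rec}
For $l\geq1$ we have $\Psi_{l+1}(x)=S(W_{l}\Psi_{l}(x))$, where $S$ is an
$L$-Lipschitz map on $L^{2}(\rho)$ and $W_{l}$ is a linear operator with
Hilbert--Schmidt norm at most $M$.
\end{lem}

\begin{proof}
Take $S(u)(z)=K(u(z)+b,t)$ and $(W_{l}c)(z)=\langle\Psi_{l}(a),c\rangle$. Then
$\|W_{l}\|^{2}_{HS}=\int K^{(l)}(a,a)\,d\rho\leq M^{2}$.
\end{proof}

Each $K^{(l)}$, and each pointwise limit $K^{(\infty)}$, defines a
pseudometric by
\[
\Delta_{l}(x,x')^{2}=K^{(l)}(x,x)+K^{(l)}(x',x')-2K^{(l)}(x,x').
\]
Its upper box dimension is
$\limsup_{\delta\to0}\log n(\delta)/\log(1/\delta)$, where $n(\delta)$ is the
largest number of points of $X$ with mutual distances greater than $\delta$. A
kernel on $X$ is \emph{universal} if it is continuous and its RKHS is dense in
$C(X)$. We call it \emph{Lipschitz} if its pseudometric is at most a constant
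times $\|x-x'\|$.

\begin{lem}\label{lem:onto}
The RKHS of a universal kernel contains $f_{1},\dots,f_{d}$ such that the
image of $f=(f_{1},\dots,f_{d})$ contains $[5/4,7/4]^{d}$.
\end{lem}

\begin{proof}
Choose $\|f_{p}-x_{p}\|_{\infty}\leq1/4$. For $y\in[5/4,7/4]^{d}$, the map
$x\mapsto y+x-f(x)$ sends $X$ into $X$, so it has a fixed point by Brouwer's
theorem.
\end{proof}

\section{A Phase Transition on the Sphere: A Sigmoid Example}\label{sec:3}

We begin with an isotropic network whose limit can be analyzed directly. The
recursion preserves an order, which gives convergence. In high dimension it is
close to a scalar recursion, which locates the threshold.

Let $d\geq3$ and $X=S^{d-1}$. Take $a$ uniform on $S^{d-1}$, $b=0$, and
$K(s,t)=\sigma(Gs)$, where $\sigma$ is odd and nondecreasing, with Lipschitz
constant $1$ and $\|\sigma\|_{\infty}=1$. For bounded functions on $[-1,1]$,
define the commutative product
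\[
(A*B)(\langle x,y\rangle)=\E\,A(\langle a,x\rangle)B(\langle a,y\rangle).
\]
Then $K^{(l)}(x,y)=\kappa_{l}(\langle x,y\rangle)$, where
\[
\kappa_{0}(r)=r,\qquad A_{l}=\sigma(G\kappa_{l}),\qquad
\kappa_{l+1}=A_{l}*A_{l}.
\]

\begin{lem}\label{lem:mono}
The functions $\kappa_{l}$ converge uniformly to a continuous, odd,
nondecreasing fixed point $\kappa_{\infty}$ of this recursion. On $[0,1]$ the
limit is nondecreasing in $G$.
\end{lem}

\begin{proof}
Let $A,B$ be odd and nondecreasing. Then $A*B$ is odd. Suppose
$\langle x,y\rangle>\langle x,y'\rangle$, and let $a\mapsto a'$ be the
reflection that exchanges $y$ and $y'$. The difference
$(A*B)(\langle x,y\rangle)-(A*B)(\langle x,y'\rangle)$ is the integral over
$\{\langle a,y-y'\rangle>0\}$ of
\[
\bigl(A(\langle a,x\rangle)-A(\langle a',x\rangle)\bigr)
\bigl(B(\langle a,y\rangle)-B(\langle a,y'\rangle)\bigr).
\]
Both factors are nonnegative there, so $A*B$ is nondecreasing.

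Next let $C$ be odd and nonnegative on $[0,1]$, and let
$r=\langle x,y\rangle\geq0$. Given $\langle a,x\rangle=s>0$, the variable
$\langle a,y\rangle$ is $sr$ plus a symmetric variable, so
$B(\langle a,y\rangle)$ has nonnegative conditional mean. By oddness,
$(C*B)(r)\geq0$. If $A\leq\tilde A$ on $[0,1]$, and both are odd and
nondecreasing, it follows that
\[
\tilde A*\tilde A-A*A=(\tilde A-A)*(\tilde A+A)\geq0\quad\text{on }[0,1].
\]
Thus the recursion preserves the order on $[0,1]$ and is monotone in $G$. On
that interval,
\[
\kappa_{1}(r)\leq(\operatorname{sgn}*\operatorname{sgn})(r)
=\tfrac{2}{\pi}\arcsin r\leq\kappa_{0}(r),
\]
so $\kappa_{l}$ decreases there. Hence $A_{l}$ converges boundedly and
pointwise, and $A_{l}*A_{l}$ converges uniformly.
\end{proof}

Give $r$ the law of $\langle a,x\rangle$ and put $\zeta_{d}=\sqrt{d}\,r$, so
that $\E\zeta_{d}^{2}=1$. With $\zeta$ standard normal, set
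\[
\mu_{d}(s)=\E\,\zeta_{d}\sigma(s\zeta_{d}),\qquad
\mu(s)=\E\,\zeta\sigma(s\zeta),\qquad
c_{\sigma}=\inf_{s>0}\frac{s}{\mu(s)^{2}}.
\]
The $\mu_{d}$ are nondecreasing and $1$-Lipschitz. They converge to $\mu$
pointwise, hence locally uniformly. Since $0<\mu(s)\leq\min\{s,1\}$ for $s>0$,
we have $1\leq c_{\sigma}<\infty$.

\begin{lem}\label{lem:scalar}
Let $G=\gamma\sqrt{d}$ and $\alpha_{l}=d\,\E[r\kappa_{l}(r)]$. For
$0\leq l\leq\infty$ we have $0\leq\alpha_{l}\leq\kappa_{l}(1)\leq1$, and
\[
\bigl|\sqrt{\alpha_{l+1}}-\mu_{d}(\gamma\alpha_{l})\bigr|
\leq\frac{\sqrt{6}\,\gamma}{d},\qquad
\kappa_{l+1}(1)\leq\gamma^{2}\Bigl(\alpha_{l}+\frac{6}{d^{2}}\Bigr)\kappa_{l}(1).
\]
\end{lem}

\begin{proof}
By the Funk--Hecke formula, $\kappa_{l}$ is a combination of the odd
Gegenbauer polynomials $P_{j}$, normalized by $P_{j}(1)=1$, with nonnegative
coefficients of sum $\kappa_{l}(1)$. The coefficient of $P_{1}(r)=r$ is
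$\alpha_{l}$, and $\sqrt{\alpha_{l+1}}=\E[\zeta_{d}A_{l}(r)]$. The reciprocal
of $\E P_{j}^{2}$ is the dimension of the spherical harmonics of degree $j$.
For $j\geq3$ this is at least $d(d-1)(d+4)/6\geq d^{3}/6$. By orthogonality,
\[
\E(\kappa_{l}(r)-\alpha_{l}r)^{2}\leq6\kappa_{l}(1)^{2}/d^{3}.
\]
The first estimate follows by Cauchy--Schwarz, as $\sigma$ is $1$-Lipschitz.
The second follows from
$\kappa_{l+1}(1)=\E A_{l}^{2}\leq G^{2}\,\E\kappa_{l}^{2}$.
\end{proof}

\begin{thm}[Phase transition at infinite depth]\label{thm:sphere}
There is $G_{c}(d)\in[0,\infty]$ such that the uniform limit $K^{(\infty)}$
vanishes for $G<G_{c}(d)$, while for $G>G_{c}(d)$ it is a continuous kernel
whose RKHS contains all linear functions. Moreover,
\[
G_{c}(d)/\sqrt{d}\to c_{\sigma}\quad\text{as }d\to\infty.
\]
For $\sigma(s)=\operatorname{erf}(\sqrt{\pi}s/2)$, this gives
$G_{c}(d)^{2}\sim2\pi d$.
\end{thm}

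\begin{proof}
The threshold exists by Lemma~\ref{lem:mono}. If $\kappa_{\infty}\neq0$, then
$\alpha_{\infty}>0$. Since
$K^{(\infty)}-\alpha_{\infty}\langle\cdot,\cdot\rangle$ is positive
semidefinite, the RKHS then contains the linear functions.

Fix $\gamma>c_{\sigma}$, and choose $s>0$ with
$\alpha\coloneqq s/\gamma<\mu(s)^{2}$. For large $d$ we have
$\mu_{d}(s)-\sqrt{6}\gamma/d\geq\sqrt{\alpha}$. As $\alpha_{0}=1$,
Lemma~\ref{lem:scalar} gives $\alpha_{l}\geq\alpha$ for all $l$, so
$\kappa_{\infty}\neq0$.

Fix $\gamma<c_{\sigma}$. The first estimate of Lemma~\ref{lem:scalar} gives
$\sqrt{\alpha_{\infty}}\leq\sqrt{\gamma\alpha_{\infty}/c_{\sigma}}+o(1)$, so
$\alpha_{\infty}\to0$ as $d\to\infty$. The second then forces
$\kappa_{\infty}(1)=0$ for large $d$.

For the error function, Gaussian integration by parts gives
$\mu(s)=s/\sqrt{1+\pi s^{2}/2}$. Hence
$c_{\sigma}=\inf_{s}(1/s+\pi s/2)=\sqrt{2\pi}$.
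\end{proof}

\section{A Dimension Bound for Random-Kernel Networks}\label{sec:4}

Now let $(K,\rho)$ be any network of gain at most $G$. We describe the
features of a random input one layer at a time, sending at each layer a noisy
correction to the previous description. It turns out that $G^{2}/2$ nats per
layer suffice to divide the squared error by $e$. Below, $I$ denotes mutual
information; the facts used about it can be found in \cite{CT}. The first
lemma is the classical Gaussian test channel.

\begin{lem}\label{lem:channel}
Let $\xi$ be a square-integrable random element of a separable Hilbert space,
$W$ a Hilbert--Schmidt operator, and $\tau>0$. There is a function $U$ of
$\xi$ and of independent noise such that
\[
\E\|W\xi-U\|^{2}\leq\tau^{2}\,\E\|\xi\|^{2},\qquad
I(\xi;U)\leq\frac{\|W\|^{2}_{HS}}{2e\tau^{2}}.
\]
\end{lem}

\begin{proof}
Use a singular value decomposition to write $W\xi=\sum_{i}s_{i}\xi_{i}f_{i}$,
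with orthonormal $f_{i}$. The numbers $v_{i}=\E\xi_{i}^{2}$ have sum at most
$\E\|\xi\|^{2}$. For the finitely many $i$ with $s_{i}>\tau$ and $v_{i}>0$,
put $q_{i}=\tau^{2}/s_{i}^{2}$ and
\[
U_{i}=(1-q_{i})\xi_{i}+\sqrt{q_{i}(1-q_{i})v_{i}}\;\zeta_{i},
\]
where the $\zeta_{i}$ are independent standard normal variables. Put $U_{i}=0$
for all other $i$, and $U=\sum_{i}s_{i}U_{i}f_{i}$. In both cases
$s_{i}^{2}\,\E(\xi_{i}-U_{i})^{2}\leq\tau^{2}v_{i}$, which proves the first
bound. The $i$th channel in use has signal-to-noise ratio $(1-q_{i})/q_{i}$.
The capacity bound for parallel Gaussian channels gives
$I(\xi;U)\leq\sum_{s_{i}>\tau}\log(s_{i}/\tau)$. Finally,
$\log u\leq u^{2}/(2e)$ for all $u>0$.
\end{proof}

\begin{lem}\label{lem:info}
Let $x$ be any random input, $\nu>0$, and $0\leq j<l$. There is a random
element $Y$ of $L^{2}(\rho)$ with
\[
I(x;Y)\leq\frac{j\nu}{2},\qquad
\E\|\Psi_{l}(x)-Y\|^{2}\leq M^{2}\Bigl(\frac{G^{2}}{e\nu}\Bigr)^{j}.
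\]
\end{lem}

\begin{proof}
For $j=0$ take $Y=0$. Suppose $Y$ works for $(j,l)$. Apply
Lemma~\ref{lem:channel}, with fresh noise, to $\xi=\Psi_{l}(x)-Y$, $W=W_{l}$
and $\tau^{2}=M^{2}/(e\nu)$. Set $Y'=S(W_{l}Y+U)$. By Lemma~\ref{lem:rec},
\[
\E\|\Psi_{l+1}(x)-Y'\|^{2}\leq L^{2}\,\E\|W_{l}\xi-U\|^{2}
\leq\frac{G^{2}}{e\nu}\,\E\|\xi\|^{2}.
\]
Since $U$ depends on $(x,Y)$ only through $\xi$,
\[
I(x;Y')\leq I(x;Y)+I(x;U\mid Y)\leq I(x;Y)+I(\xi;U)\leq\frac{(j+1)\nu}{2}.
\]
Thus $Y'$ works for $(j+1,l+1)$.
\end{proof}

\begin{thm}[At most $G^{2}$ dimensions survive]\label{thm:dim}
Let $(K,\rho)$ have gain at most $G$.
\begin{enumerate}
\item If $K^{(\infty)}$ is the pointwise limit on $X\times X$ of a subsequence
of the $K^{(l)}$, then $(X,\Delta_{\infty})$ has upper box dimension at most
$G^{2}$. If $K^{(\infty)}$ is universal, then $d\leq G^{2}$.
\item For all $l\geq1$ and $0<\epsilon\leq1/9$,
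\[
\Lambda_{l}(0)\geq\frac{1}{\sqrt{2\pi e}}\Bigl(\frac{\sqrt{d}}{G}\Bigr)^{l-1},
\qquad
N_{l}(\epsilon)\geq\frac{1}{e}\min\bigl\{e^{l},\,(9\epsilon)^{-2d/G^{2}}\bigr\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $0<\delta<2M$ and $0<\eta<1$, and put
$j=\lceil\log(4M^{2}/(\eta\delta^{2}))\rceil$. Take $n$ points with mutual
$\Delta_{\infty}$-distances greater than $\delta$. They have the same property
for $\Delta_{l}$, for some $l>j$. Let $x$ be uniform on these points, and take
$Y$ from Lemma~\ref{lem:info} with $\nu=G^{2}$. By Markov's inequality,
$\|\Psi_{l}(x)-Y\|<\delta/2$ with probability at least $1-\eta$. In that event
the feature vector nearest to $Y$ identifies $x$. Fano's inequality gives
\[
(1-\eta)\log n\leq\frac{jG^{2}}{2}+\log2
\leq G^{2}\log\frac{2M}{\delta}+\frac{G^{2}}{2}\log\frac{e}{\eta}+\log2.
\]
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\eta\to0$. If the
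limit is universal, the map of Lemma~\ref{lem:onto} is Lipschitz for
$\Delta_{\infty}$ and its image has dimension $d$. Hence $d\leq G^{2}$.

(2) We may assume $\Lambda_{l}(\epsilon)<\infty$, where now $\epsilon\geq0$.
Let $\Lambda>\Lambda_{l}(\epsilon)$, and choose $c_{p}$ with
$M\|c_{p}\|\leq\Lambda$ and
$\|\langle c_{p},\Psi_{l}\rangle-x_{p}\|_{L^{2}(X)}\leq\epsilon$. Let $x$ be
uniform on $X$, and take $Y$ from Lemma~\ref{lem:info}. The estimate
$\langle c_{p},Y\rangle$ of $x_{p}$ has root mean square error at most
\[
r=\epsilon+\Lambda\bigl(G^{2}/(e\nu)\bigr)^{j/2}.
\]
As $x$ has differential entropy zero, the Shannon lower bound gives
$I(x;Y)\geq-\frac{d}{2}\log(2\pi er^{2})$. Therefore
\begin{equation}\label{eq:shannon}
\epsilon+\Lambda_{l}(\epsilon)\Bigl(\frac{G^{2}}{e\nu}\Bigr)^{j/2}
\geq\frac{e^{-j\nu/(2d)}}{\sqrt{2\pi e}},\qquad0\leq j<l,\quad\nu>0.
\end{equation}
The first claim is the case $\epsilon=0$, $\nu=d$, $j=l-1$. For the second,
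take $\nu=G^{2}$ and
\[
j=\min\Bigl\{l-1,\Bigl\lfloor\frac{2d}{G^{2}}\log\frac{1}{9\epsilon}\Bigr\rfloor\Bigr\}.
\]
The right side of \eqref{eq:shannon} is then at least
$9\epsilon/\sqrt{2\pi e}\geq2\epsilon$, so $N_{l}(\epsilon)\geq e^{j}$.
\end{proof}

\begin{rem}[Comparison with one layer]
Take $K(s,t)=\max\{-1,\min\{1,Gs\}\}$, $b=0$, and $a$ uniform on the vectors
$e_{p}/(2G)$. The first-layer features are $x_{p}/2$, so
$N_{1}(\epsilon)\leq4d/\epsilon^{2}$ at every gain.

The quantity $N_{l}$ is defined through an upper bound on the variance. The
exact variance of $\hat f_{N}$ is
$N^{-1}\bigl(\int c^{2}\|\psi^{(l)}_{z}\|^{2}d\rho-\|f\|^{2}\bigr)$, with norms
in $L^{2}(X)$. Suppose $\|\psi^{(l)}_{z}\|\geq vM$ for a.e.\ $z$, as happens
when $|K|\geq vM$. Then an actual mean squared error $\epsilon^{2}\leq1$ for
every coordinate requires $N\geq v^{2}N_{l}(\epsilon)-9/\epsilon^{2}$. Without
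such a condition we make no claim about the exact variance.
\end{rem}

\begin{rem}[Comparison with Jacobian bounds]
Singular values of the derivative are the classical tool for bounding the
dimension of attractors of smooth maps \cite{DO,Hunt}, and they underlie the
rank bounds in \cite{J1,J2}. Those papers also bound from below the cost of
fitting data through a bottleneck of too small a dimension.
Lemma~\ref{lem:info} borrows predictive coding from control theory \cite{TSM}
instead. It needs no differentiability, and it applies to approximation in
$L^{2}$, where the Jacobian of the target gives no information.

The argument also covers ReLU. If the kernels are uniformly bounded on $X$ and
$\int K^{(l)}(a,a)\,d\rho\leq T$ for all $l\geq1$, the same proof bounds the
dimension by $T$. Equality holds for $b=0$ and $a$ uniform on the vectors
$\sqrt{d}\,e_{p}$, where $K^{(l)}(x,x')=\sum_{p}(x_{p})_{+}(x'_{p})_{+}$ and
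$T=d$.
\end{rem}

\section{Sharpness of the Dimension Bound}\label{sec:5}

Let $G_{*}(d)$ be the infimum of the gains of the networks with the following
property. For some Borel set $A$ that contains $a$ for $\rho$-a.e.\ $z$, the
kernels converge pointwise on $(X\cup A)^{2}$, and the limit is Lipschitz and
universal on $X$. Theorem~\ref{thm:dim} gives $G_{*}(d)\geq\sqrt{d}$. We first
improve this slightly, and then construct networks that nearly attain it.

The maximal projection constant $\lambda(d)$ is the least number such that
every $d$-dimensional subspace of every real $\ell^{N}_{\infty}$ is the range
of a projection of norm at most $\lambda(d)$. We have $\lambda(1)=1$, and
\cite[Theorem 2.3]{DL} states that
\begin{equation}\label{eq:proj}
\lambda(d)\leq\frac{2+(d-1)\sqrt{d+2}}{d+1}.
\end{equation}
The case $\lambda(2)=4/3$ was first proved in \cite{CL}.

\begin{lem}\label{lem:proj}
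$G_{*}(d)\geq d/\lambda(d)$.
\end{lem}

\begin{proof}
Take a network of gain at most $G$ with the stated property. By dominated
convergence, $\Psi_{l}(y)$ has a limit $\Psi(y)$ in $L^{2}(\rho)$ for each
$y\in X\cup A$. It satisfies
$K^{(\infty)}(y,y')=\langle\Psi(y),\Psi(y')\rangle$ and
$\Psi(y)(z)=K(\langle\Psi(a),\Psi(y)\rangle+b,t)$. Since $|\Psi(a)|\leq M$,
\[
\|\Psi(x)-\Psi(x')\|_{L^{\infty}(\rho)}\leq G\,\|\Psi(x)-\Psi(x')\|_{L^{1}(\rho)}.
\]
The map $\Psi\colon X\to L^{2}(\rho)$ is Lipschitz, hence differentiable a.e.
The map $f$ of Lemma~\ref{lem:onto} is a bounded linear function of $\Psi$,
and by the area formula $\det Df\neq0$ on a set of positive measure. So at
some point the range $E$ of $D\Psi$ has dimension $d$. Passing to a.e.\
convergent subsequences of difference quotients, we get
$\|w\|_{\infty}\leq G\|w\|_{1}$ for $w\in E$. For any finite family in $E$,
\begin{equation}\label{eq:summing}
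\sum_{i}\|w_{i}\|_{\infty}\leq G\int\sum_{i}|w_{i}|\,d\rho
\leq G\max_{\pm}\Bigl\|\sum_{i}\pm w_{i}\Bigr\|_{\infty}.
\end{equation}

The rest is the trace duality argument of \cite{GG}. Embed
$(E,\|\cdot\|_{\infty})$ in some $\ell^{N}_{\infty}$ with distortion $1+\eta$,
and let $P$ be a projection onto the image with $\|P\|\leq\lambda(d)$. Then
\eqref{eq:summing} gives
\[
d=\operatorname{tr}P\leq\sum_{i}\|Pe_{i}\|_{\infty}\leq(1+\eta)G\lambda(d).
\]
Let $\eta\to0$.
\end{proof}

With free weights, one could preserve $k$ coordinates by using a projection of
rank $k$ in every layer. Here the weights are the features of the points $a$,
and the recursion must reproduce them as well. The next definition isolates
this requirement.

Give $\R^{n}$ the inner product
$(\theta,\theta')=n^{-1}\sum_{i}\theta(i)\theta'(i)$. Given
$\theta_{1},\dots,\theta_{n}\in\R^{n}$ and a $g$-Lipschitz function
$\phi\colon\R\to[-1,1]$, call $\theta\in\R^{n}$ \emph{steady} if
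\[
\theta(i)=\phi\bigl((\theta_{i},\theta)\bigr),\qquad1\leq i\leq n.
\]
These data form a \emph{register} of dimension $k$ and slope $g$ if every
$\theta_{i}$ is steady, and so is every point of a relatively open ball $D$ in
a $k$-dimensional affine subspace. Let $g(k)$ be the infimum of the slopes of
such registers. It is nondecreasing in $k$.

\begin{lem}\label{lem:frames}
Let $F_{1},\dots,F_{m}$, $m\geq3$, be finite families of unit vectors in
$\R^{k}$, all of the same size. Assume that
\begin{enumerate}
\item the average of $vv^{T}$ over each family is $k^{-1}\mathrm{Id}$;
\item $|\langle v,v'\rangle|=k^{-1/2}$ for $v,v'$ in different families;
\item $\langle v,v'\rangle=0$ or $|\langle v,v'\rangle|\geq2k^{-1/2}$ for
$v,v'$ in the same family.
\end{enumerate}
Then $g(k)\leq g_{0}\coloneqq\sqrt{k}\,m/(m-2)$.
\end{lem}

\begin{proof}
Index the coordinates by the disjoint union of the families. Put
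$\theta_{v}(v')=\sqrt{k}\langle v,v'\rangle=\pm1$ for $v,v'$ in different
families, and $\theta_{v}(v')=0$ otherwise. By (1), for different families,
\[
(\theta_{v},\theta_{v'})=\tfrac{m-2}{m}\langle v,v'\rangle=\theta_{v'}(v)/g_{0}.
\]
Within a family, $(\theta_{v},\theta_{v'})=\frac{m-1}{m}\langle v,v'\rangle$,
which is zero or exceeds $2/g_{0}$ in absolute value. For $y\in\R^{k}$ put
$\theta^{y}(v)=\langle y,v\rangle$. Then
$(\theta_{v},\theta^{y})=\theta^{y}(v)/g_{1}$, where
$g_{1}=\sqrt{k}\,m/(m-1)<g_{0}$.

For small $\delta>0$, let $\phi$ be odd, zero on $[2/g_{0},\infty)$, and
piecewise linear through
\[
(0,0),\quad(\delta,g_{1}\delta),\quad(1/g_{0},1),\quad(2/g_{0},0).
\]
All $\theta_{v}$ are steady, and so are all $\theta^{y}$ with
$\|y\|<g_{1}\delta$. The Lipschitz constant of $\phi$ tends to $g_{0}$ as
$\delta\to0$.
\end{proof}

\begin{lem}\label{lem:registers}
We have $g(1)\leq1$, $g(2)\leq3/2$ and $g(k)^{2}\leq k+o(k)$. If $k\geq4$ is a
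power of $4$, then $g(k)\leq\sqrt{k}\,(k+2)/(k-2)$.
\end{lem}

\begin{proof}
For $k=1$, take $n=1$, $\theta_{1}=1$, and $\phi(s)=s$ clipped to $[-1,1]$.
For $k=2$, take $n=3$, $\theta_{i}=2e_{i}-(1,1,1)$, and $\phi(s)=(3s-1)/2$
clipped to $[-1,1]$. The products $(\theta_{i},\theta_{j})$ are $1$ for $i=j$
and $-1/3$ otherwise, so the $\theta_{i}$ are steady. Since $\phi$ is affine
on $[-1/3,1]$, the triangle they span is steady too.

If $k\geq4$ is a power of $4$, then $\R^{k}$ has $k/2+1$ mutually unbiased
bases, that is, orthonormal bases satisfying (2) \cite{CSe,CCKS}. They satisfy
(1) and (3) as well, and Lemma~\ref{lem:frames} applies.

For the asymptotic bound we adapt the construction of unbiased bases from nets
\cite{WB}. Fix a power of two $m\geq4$, and let $P>1$ satisfy
$P\equiv1\pmod{m!}$. The ring $Q=\mathbb{F}_{m}\times\mathbb{Z}/P\mathbb{Z}$
has even order $q=mP$. Enumerate $\mathbb{F}_{m}$ as $f_{1},\dots,f_{m}$. The
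elements $s_{c}=(f_{c},c)$ then have invertible pairwise differences. Put
$k=q^{2}$ and identify $\R^{k}$ with $\R^{Q\times Q}$. Let $F_{c}$ consist of
all vectors that equal $\pm q^{-1/2}$, with arbitrary signs, on one of the
lines $\{(u,s_{c}u+w):u\in Q\}$, $w\in Q$, and vanish elsewhere.

The lines with a given $c$ partition $Q\times Q$, which gives (1). Lines with
different $c$ meet exactly once, which gives (2). A sum of $q$ signs is even,
which gives (3). As $q$ runs through an arithmetic progression and $g$ is
nondecreasing, $\limsup_{k}g(k)/\sqrt{k}\leq m/(m-2)$. Let $m\to\infty$.
\end{proof}

Next we turn a register into a network. Fix a register of dimension $k\geq1$
and slope $g<G$, and let $E$ be the linear space parallel to $D$. Choose
$u\in D$ not orthogonal to $E$. Since $(u,\cdot)$ is not constant on $D$, there
is $v\in D$ such that $(u,v)$ differs from $(u,u)$ and from all
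$(u,\theta_{i})$. By continuity there are relatively open balls $U\ni u$ and
$V\ni v$ in $D$, and $\delta\in(0,1]$, such that
\begin{equation}\label{eq:gap}
|(\theta,\theta')-(\theta,\theta'')|\geq\delta\quad\text{for }
\theta\in U,\ \theta'\in V,\ \theta''\in U\cup\{\theta_{1},\dots,\theta_{n}\}.
\end{equation}
On $X$ we use the coordinates
\[
\xi_{p}(x)=\langle\omega_{p},x\rangle-1\in[0,1],\qquad
\omega_{p}=\frac{e_{p}+(1,\dots,1)}{d+1},
\]
for which $x_{p}=1+(d+1)\xi_{p}-\sum_{q}\xi_{q}$.

\begin{lem}\label{lem:build}
Let $h_{1},\dots,h_{d}\colon[0,1]\to V$ be Lipschitz, and put
$\theta(x)=d^{-1}\sum_{p}h_{p}(\xi_{p}(x))\in V$. For each $j>n$, let
$\theta_{j}\in U$, and let $\chi_{j}\colon\R\to[-1,1]$ be $1$-Lipschitz. There
is a network of gain at most $G$, with $M\leq1$ and with all $a$ in a
countable set $A$, such that for every $l\geq2$ we have $\Psi_{l}=\Psi_{2}$ on
$X\cup A$ and
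\[
\bigl\|\chi_{j}\bigl((\theta_{j},\theta(\cdot))\bigr)\bigr\|_{\HH^{(l)}}\leq C_{j},
\qquad j>n.
\]
The constant $C_{j}$ depends only on $j,n,g,G$ and $\delta$.
\end{lem}

\begin{proof}
Put $\gamma=g/G<1$. For large $R$, let $A$ consist of the points
$a_{j,p}=R2^{j}\omega_{p}$, where $j\geq1$ and $1\leq p\leq d$. Extend
$\theta(\cdot)$ to $A$ by $\theta(a_{j,p})=\theta_{j}$.

The measure $\rho$ is atomic, with $b=0$. It has a \emph{memory atom} of mass
$\gamma/(nd)$ at each $a_{i,p}$ with $i\leq n$. It has a \emph{readout atom} of
mass $w_{j}=7(1-\gamma)8^{n-j}$ at each $a_{j,1}$ with $j>n$. The total mass
is $1$, and the second moment of $a$ is finite. Each atom receives its own
integer label $t$, so we may specify $K(\cdot,t)$ atom by atom. For all other
$t$ put $K=0$.

For the memory atom at $a_{i,p}$, prescribe
\[
K(s,t)=\begin{cases}
\phi(s/\gamma), & |s|\leq1,\\
h_{p}(\xi)(i), & s=R2^{i}(1+\xi),\ \xi\in[0,1],\\
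\theta_{j}(i), & s=\langle a_{i,p},a_{j,q}\rangle,\ j\geq1,\ 1\leq q\leq d.
\end{cases}
\]
The arguments in the last line are $R^{2}2^{i}(d+1)^{-2}$ times $2^{j}(d+2)$
or $2^{j}(d+3)$. These integers are different for different $j$. For large
$R$, the two intervals and these isolated points are therefore at mutual
distance at least $2/G$, and the second line is $G$-Lipschitz. All prescribed
values lie in $[-1,1]$, because steady vectors have entries there. Linear
interpolation, with a constant extension to the left, gives a $G$-Lipschitz
function bounded by $1$.

For the $j$th readout atom, put $J_{j}=\{(\theta_{j},\theta'):\theta'\in V\}$,
$\beta=\min\{1,g\delta/2\}$, and
\[
K(\gamma s,t)=\beta\chi_{j}(s)\bigl(1-\operatorname{dist}(s,J_{j})/\delta\bigr)_{+}.
\]
Then $K(\cdot,t)$ is $G$-Lipschitz, bounded by $1$, and zero outside $[-2,2]$.

We claim that for all $l\geq1$,
\begin{equation}\label{eq:stationary}
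K^{(l)}(a_{j,q},y)=\gamma\,(\theta_{j},\theta(y)),\qquad a_{j,q}\in A,\quad y\in X\cup A.
\end{equation}
In the first layer the readout features vanish on $X\cup A$, since their
arguments exceed $2$. The memory feature $(i,p)$ equals $\theta_{j}(i)$ at
$a_{j,q}$ and $h_{p}(\xi_{p}(x))(i)$ at $x\in X$. Summing over $(i,p)$ gives
\eqref{eq:stationary} for $l=1$.

Assume \eqref{eq:stationary} at depth $l$. At depth $l+1$, the memory feature
$(i,p)$ equals $\phi((\theta_{i},\theta(y)))=\theta(y)(i)$, because
$\theta(y)$ is steady. The $j$th readout feature equals
$\beta\chi_{j}((\theta_{j},\theta(x)))$ on $X$, and it vanishes on $A$ by
\eqref{eq:gap}. So only memory atoms contribute to $K^{(l+1)}(a_{j,q},y)$, and
\eqref{eq:stationary} holds at depth $l+1$. The features just computed do not
depend on $l$. A coefficient supported on the $j$th readout atom gives the
norm bound, with $C_{j}=1/(\beta\sqrt{w_{j}})$.
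\end{proof}

\begin{lem}\label{lem:universal}
$G_{*}(d)\leq g(d)$.
\end{lem}

\begin{proof}
Let $G>g(d)$, take a register of dimension $d$ and slope less than $G$, and
let $v_{1},\dots,v_{d}$ be a basis of $E$. Apply Lemma~\ref{lem:build} with
$h_{p}(\xi)=v+d\eta\xi v_{p}$ for small $\eta>0$, with $(\theta_{j})_{j>n}$
dense in $U$, and with $\chi_{j}(s)=\min\{e^{s-1},1\}$. The limit kernel is
$K^{(2)}$. It is Lipschitz on $X$, since its features there have a common
Lipschitz constant. Its RKHS contains the functions
$\exp\bigl(\eta\sum_{p}(\theta_{j},v_{p})\xi_{p}\bigr)$, whose exponent
vectors are dense in an open subset of $\R^{d}$. A signed measure on $X$ that
annihilates them has an entire Laplace transform that vanishes on an open
subset of $\R^{d}$, so the measure is zero. Hence the kernel is universal.
\end{proof}

When $d$ exceeds the dimension of the register, we store the input by
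interleaving its binary digits.

\begin{lem}\label{lem:code}
Let $1\leq k<d$ and $G>g(k)$. For each $\epsilon\in(0,1)$ there is a network
of gain at most $G$ with $N_{l}(\epsilon)\leq C\epsilon^{-2d/k}$ for all
$l\geq2$. Here $C$ depends only on $d,k,G$.
\end{lem}

\begin{proof}
Fix $m\geq1$, and let $\operatorname{bit}_{s}(\xi)$ be the $s$th binary digit
of $\xi\in[0,1]$. For $1\leq i\leq k$ and $1\leq r\leq m$, put
\[
B_{i,r}=\sum_{p=1}^{d}2^{p-1}\operatorname{bit}_{(r-1)k+i}(\xi_{p}),\qquad
P_{i,r}=\sum_{s=1}^{r}2^{d(r-s)}B_{i,s}<2^{dr}.
\]
Then define
\[
y_{i}=2^{-(d-k)m}\sum_{r=1}^{m}2^{-kr}P_{i,r},\qquad
\xi_{p,i}=\sum_{r=1}^{m}2^{-(r-1)k-i}\operatorname{bit}_{(r-1)k+i}(\xi_{p}).
\]
We have $0\leq y_{i}\leq2$ and $|\xi_{p}-\sum_{i}\xi_{p,i}|\leq2^{-km}$. Since
$y_{i}$ is linear in the bits, $y_{i}=\sum_{p}y_{i,p}(\xi_{p})$ with step
functions $y_{i,p}\colon[0,1]\to[0,2]$.

Suppose the strings $(B_{i,r})_{r}$ of two inputs first differ at place $r$.
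Then their integers $P_{i,s}$ agree for $s<r$ and differ in one and the same
direction for all $s\geq r$. So their values of $y_{i}$ differ by at least
$2^{-(d-k)m-kr}$, while their values of $\xi_{p,i}$ differ by at most
$2^{-(r-1)k}$. It follows that $\xi_{p,i}=\varphi_{p,i}(y_{i})$ for a function
$\varphi_{p,i}\colon\R\to[0,1]$ with Lipschitz constant at most
$T=2^{k+(d-k)m}$.

Replace each $y_{i,p}$ by a Lipschitz function $\tilde y_{i,p}$ with values in
$[0,2]$, changing it only near its jumps. We may arrange that all
$\tilde y_{i}\coloneqq\sum_{p}\tilde y_{i,p}(\xi_{p})$ equal $y_{i}$ outside a
subset of $X$ of measure at most $4^{-km}$.

Take a register of dimension $k$ and slope less than $G$. Choose
$u_{1},\dots,u_{k}\in U$ whose orthogonal projections onto $E$ are linearly
independent, and $v_{1},\dots,v_{k}\in E$ with $(u_{i},v_{j})=\delta_{ij}$. Set
\[
h_{p}=v+d\eta\sum_{i}\tilde y_{i,p}v_{i}.
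\]
This takes values in $V$ for some $\eta\in(0,1]$ that does not depend on $m$,
and $(u_{i},\theta(x))=(u_{i},v)+\eta\tilde y_{i}$. In Lemma~\ref{lem:build},
assign the first $kd$ readout atoms to the pairs $(p,i)$, with vector $u_{i}$
and function
\[
\chi(s)=\frac{\eta}{T}\,\varphi_{p,i}\Bigl(\frac{s-(u_{i},v)}{\eta}\Bigr).
\]
Give the other readout atoms the vector $u$ and the function $\chi=1$.

For all $l\geq2$, the constant $1$ and the functions
$\sum_{i}\varphi_{p,i}(\tilde y_{i})$ now have norm $O(T)$ in $\HH^{(l)}$. The
latter take values in $[0,k]$, so they are within $O(2^{-km})$ of $\xi_{p}$ in
$L^{2}(X)$. As $x_{p}$ is an affine function of $\xi$, we obtain
$\Lambda_{l}(C'2^{-km})\leq C'2^{(d-k)m}$, with $C'\geq1$ independent of $m$.
Take the least $m$ with $C'2^{-km}\leq\epsilon$.
\end{proof}

\begin{thm}[The threshold and the Monte Carlo exponent]\label{thm:main}
\leavevmode
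\begin{enumerate}
\item $G_{*}(1)=1$, $G_{*}(2)=3/2$, and
\[
d+2-o(1)\leq G_{*}(d)^{2}\leq d+o(d).
\]
Along powers of $4$, the upper bound improves to $d+8+o(1)$.
\item For $G>1$, let $k(G)$ be the largest $k$ with $g(k)<G$. Then
$k(G)\leq G^{2}$, and $k(G)/G^{2}\to1$ as $G\to\infty$. If $d>G^{2}$ and
$0<\epsilon\leq1/9$, then
\[
\frac{1}{e}(9\epsilon)^{-2d/G^{2}}
\leq\inf_{K,\rho}\,\liminf_{l\to\infty}N_{l}(\epsilon)
\leq\inf_{K,\rho}\,\sup_{l\geq2}N_{l}(\epsilon)
\leq C_{d,G}\,\epsilon^{-2d/k(G)},
\]
where the infima run over all networks of gain at most $G$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemmas~\ref{lem:proj} and~\ref{lem:universal} give
$d/\lambda(d)\leq G_{*}(d)\leq g(d)$. The right side of \eqref{eq:proj} equals
$1$ for $d=1$, equals $4/3$ for $d=2$, and is
$\sqrt{d}\,(1-d^{-1}+O(d^{-3/2}))$ in general. Together with
Lemma~\ref{lem:registers}, this proves (1).

We have $\sqrt{k}\leq G_{*}(k)\leq g(k)\leq(1+o(1))\sqrt{k}$, which gives the
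statements about $k(G)$. The lower bound in (2) is Theorem~\ref{thm:dim}, and
the upper bound is Lemma~\ref{lem:code}.
\end{proof}

\begin{rem}[What remains open]
The two exponents in Theorem~\ref{thm:main}(2) agree only asymptotically in
$G$, and the network that gives the upper bound depends on $\epsilon$. We do
not know $G_{*}(d)$ exactly for any $d\geq3$, nor whether $G_{*}(d)^{2}-d$ is
bounded over all $d$. The extremal networks are finely tuned, and we do not
claim that their limits are stable under perturbation of $\rho$.
\end{rem}

\end{document}
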